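\documentclass[11pt,twoside,reqno]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Trade-off bounds for stable and computable Geoffrion proper solutions of convex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how small the preset trade-off bound $M$ of a Geoffrion proper solution can be if the solution is to be stable or computable. For $m\ge2$ convex objectives on a convex body in $\R^n$, we prove that the objective vector of such a solution can be selected continuously in the data if and only if $M>\min\{m,2^n\}-1$. The selection can then be made Lipschitz. The construction also yields algorithms. For Lipschitz convex objectives on a cube, with $n$ and $M>2^n-1$ fixed, an $\varepsilon$-approximate solution is found with $O(\log(1/\varepsilon))$ first-order evaluations of the objective vector, however large $m$ is. If $n\ge3$, $1\le M<2^{\lceil n/2\rceil}-1$ and $m$ is unrestricted, then a power of $1/\varepsilon$ is necessary, even when a solution with bound $1$ is known to exist.
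\end{abstract}

\section{Introduction}
A design described by a few variables is often judged by a large number of criteria, for instance one for each scenario or each user. Pareto optimality is then a weak requirement, since it allows a point at which one objective could be greatly improved at almost no cost to the others. Geoffrion \cite{Geo} called a Pareto solution proper if such gains are at most a constant multiple of the accompanying losses. For the general theory we refer to Ehrgott \cite{Ehr}.

A decision maker needs to know the size of this constant. Shukla, Braun and Schmeck \cite{SBS} used it to define knee regions. Shukla, Dutta, Deb and Kesarwani \cite{SDDK} fixed a bound $M$ in advance and showed that approximate solutions then behave well in the limit. Preset bounds have recently been used for automated decision making by Herrmann-Wicklmayr and Fla{\ss}kamp \cite{HF}.

Our starting point is the article of Kesarwani, Shukla, Dutta and Deb \cite{KSDD}, who developed saddle point and KKT type conditions for these solutions with a view to stopping criteria. They also raised the question of how small $M$ can be taken. With $m$ objectives, their weighted sum theorem \cite[Theorem 4.2]{KSDD}, which extends Geoffrion's, guarantees $M=m-1$ at best. Their sufficient conditions \cite[Theorems 4.6 and 4.8]{KSDD} contain the same factor $m-1$. These guarantees say little when $m$ is large, and we know of no earlier continuous selection or efficient algorithm for general convex problems whose bound is independent of $m$.

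A small bound is useful only if a solution satisfying it can be produced from inexact data with reasonable effort. This leads to three questions on convex problems in $n$ variables. The first concerns stability.
\begin{itemize}
\item \textbf{Q1:} For which $M$ can one select a solution with bound $M$ so that its objective vector depends continuously on the objectives?
\end{itemize}
Theorem \ref{threshold} gives the complete answer when $m\ge2$ and the feasible set is a convex body: exactly for $M>\min\{m,2^n\}-1$. Thus a stable method cannot improve on the classical bound as long as $m\le2^n$, while further objectives cost nothing. Our second question is whether this bound can be reached by computation.
\begin{itemize}
\item \textbf{Q2:} Can approximate solutions with a bound independent of $m$ be found efficiently?
\end{itemize}
On a compact convex set, with normalized objectives, Theorem \ref{algorithm} reaches the bound $(1+\delta)2^n-1$ with error $\varepsilon$. The number of scalar convex problems it solves is polynomial in $m$, $n$, $1/\delta$ and $\log(1/\varepsilon)$. The exponent $n$ can even be replaced by the dimension of the Pareto frontier. For Lipschitz objectives on a cube, with $n$ and $M>2^n-1$ fixed, Theorem \ref{upper} uses only $O(\log(1/\varepsilon))$ evaluations of the objective vector and its subgradients, uniformly in $m$. Since an algorithm need not be continuous, one may hope to do much better.
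\begin{itemize}
\item \textbf{Q3:} Is a bound exponential in $n$ necessary for arbitrary algorithms?
\end{itemize}
It is, if the number of evaluations is to be logarithmic in $1/\varepsilon$ and independent of $m$. For $n\ge3$ and $1\le M<2^{\lceil n/2\rceil}-1$, Theorem \ref{lower} shows that a power of $1/\varepsilon$ is needed, even on problems having a solution with bound $1$. We do not determine the evaluation complexity for $2^{\lceil n/2\rceil}-1\le M\le2^n-1$.

Our construction repeatedly adds one common Chebyshev term to all the objectives. Such combinations are familiar from Steuer and Choo \cite{SC} and from Wierzbicki \cite{Wie}, who also studied continuous dependence on a reference point. We choose the reference points by a contraction similar to Shapley's \cite{Sha}. Each step costs a factor of about two in $M+1$ and removes one dimension of conflict among the objectives. Losing a dimension at each minimax step is an idea known from the nucleolus \cite{MPS}. Our lower bound uses the hardness of Brouwer fixed points, which goes back to Hirsch, Papadimitriou and Vavasis \cite{HPV}, in the form proved by Chen and Teng \cite{CT}. The multiobjective lower bounds of Sampaio \cite{Sam} concern a different task, Pareto stationarity, and come from scalar hard instances.

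Section 2 fixes the notation and states the results we use from elsewhere. Section 3 answers \textbf{Q1}, and Section 4 treats \textbf{Q2} and \textbf{Q3}. Section 5 describes what remains open.

\section{Preliminaries and basic tools}
We write $\|\cdot\|$ for the maximum norm, $e=(1,\dots,1)$, and $e_j$ for the unit vectors. For a vector $u$, the largest and smallest components are $\max u$ and $\min u$, and $\osc u=\max u-\min u$. The unit simplex in $\R^m$ is $\Delta$. Throughout, $n\ge1$, $m\ge2$, and $X\subset\R^n$ is nonempty, compact and convex. It is a convex body if it also has interior points. We consider the problem
\[
\min f(x)=(f_1(x),\dots,f_m(x))\quad\text{subject to }x\in X,
\]
where each $f_i:\R^n\to\R$ is convex. The restrictions of these maps to $X$ form the space $\C_m(X)$, with distance $\|f-\tilde f\|_X=\max_{x\in X}\|f(x)-\tilde f(x)\|$. A point that minimizes all the components of $f$ on $X$ is an \emph{ideal solution}. The following definition is that of \cite{SDDK,KSDD}, with the same tolerance in each objective.

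\begin{defn}\label{proper}
Let $M>0$ and $\varepsilon\ge0$. A point $x_0\in X$ is an $(M,\varepsilon)$-Geoffrion proper solution if, whenever $x\in X$ and the vector $v=f(x)-f(x_0)+\varepsilon e$ has a component $v_i<0$, it also has a component $v_j>0$ with $-v_i\le Mv_j$.
\end{defn}

Such a point is automatically $\varepsilon e$-Pareto optimal. We denote the set of these points by $\G_{M,\varepsilon}(f,X)$, and by $\G_M(f,X)$ if $\varepsilon=0$. For $0<\omega\le1$ define the gap function
\[
\Gamma_\omega(f,x_0)=\max\{\omega\osc u-\max u:\ u=f(x)-f(x_0),\ x\in X\}.
\]
It is nonnegative and nondecreasing in $\omega$. The condition in Definition \ref{proper} says exactly that $\min v+M\max v\ge0$. Hence
\begin{equation}\label{gap}
x_0\in\G_{M,\varepsilon}(f,X)\iff\Gamma_{1/(M+1)}(f,x_0)\le\varepsilon.
\end{equation}
Also, $\Gamma_1(f,x_0)=0$ exactly when $x_0$ is an ideal solution.

The Pareto frontier is the image under $f$ of the set of Pareto solutions. Let $\kappa=\kappa(f)$ be the least nonnegative integer such that the frontier has $(\kappa+1)$-dimensional Hausdorff measure zero. A finite convex function is Lipschitz on $X$, so $\kappa\le n$.

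For $y\in\R^m$ and $0<\beta<1$ define $H_{y,\beta}:\R^m\to\R^m$ by
\[
H_{y,\beta}(v)=\beta v+(1-\beta)\max(v-y)\,e.
\]
If $g\in\C_m(X)$, then $H_{y,\beta}\circ g\in\C_m(X)$. Since $H_{y,\beta}$ preserves the componentwise order, an ideal solution for $g$ is also one for $H_{y,\beta}\circ g$.

\begin{lem}\label{transform}
Let $H=H_{y,\beta}$. For all $v,w\in\R^m$,
\begin{equation}\label{bilip}
\tfrac{\beta}{2}\|v-w\|\le\|H(v)-H(w)\|\le\|v-w\|.
\end{equation}
Further, for all $g\in\C_m(X)$, $x_0\in X$ and $0<\omega\le1$,
\begin{equation}\label{transfer}
\Gamma_{\beta\omega}(g,x_0)\le\Gamma_\omega(H\circ g,x_0).
\end{equation}
\end{lem}
\textit{Proof:} Put $u=v-w$ and $u'=H(v)-H(w)$. Then $u'=\beta u+(1-\beta)te$ for some $t\in[\min u,\max u]$. Thus $\osc u'=\beta\osc u$ and $\max u'\le\max u$, which give \eqref{transfer}. Clearly $\|u'\|\le\|u\|$. Finally,
\[
\|u\|\le\|u'\|+(1-\beta)\osc u\le\Bigl(1+\frac{2(1-\beta)}{\beta}\Bigr)\|u'\|\le\frac2\beta\|u'\|.
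\]
This proves \eqref{bilip}.\hfill$\Box$

\medskip
In Section 4 we need two further results. The first is the shallow cut lemma of the ellipsoid method \cite[Section 3.3]{GLS}.

\begin{lem}\label{shallow}
There is $q_n<1$ with the following property. Let $E\subset\R^n$ be an ellipsoid with centre $c$. If a closed half-space misses a point of $c+\frac1{2n}(E-c)$, then its intersection with $E$ lies in an ellipsoid of volume at most $q_n\operatorname{vol}E$.
\end{lem}

For the second, let $\Lambda=\{1,\dots,N\}^d$. A \emph{Brouwer function} is a map $\xi:\Lambda\to\{0,\pm e_1,\dots,\pm e_d\}$ such that $p+\xi(p)\in\Lambda$ for all $p$, and $\|\xi(p)-\xi(q)\|\le1$ whenever $\|p-q\|\le1$.

\begin{thm}[Section 2.1 and Theorem 2.2 of \cite{CT}]\label{brouwer}
Every Brouwer function has a zero. For each $d\ge2$ there is $c_d>0$ such that, for all large $N$, any randomized algorithm that finds a zero by querying values of $\xi$ needs at least $c_dN^{d-1}$ expected queries in the worst case.
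\end{thm}

\section{Stable selection of $M$-Geoffrion solutions}
The minimizer of even one linear function on an interval cannot be chosen continuously, although the minimum value is continuous. We therefore formulate stability for objective vectors.

\begin{defn}
An $M$-rule on $\C_m(X)$ is a map $S:\C_m(X)\to\R^m$ such that $S(f)\in f(\G_M(f,X))$ for every $f$.
\end{defn}

We shall transform the problem by maps $H_{y,\beta}$ until it has an ideal solution. When $g$ and $y$ are given, we write
\[
P(x)=\max(g(x)-y).
\]
The next condition identifies the transformations that make progress.

\begin{defn}
The passage from $g\in\C_m(X)$ to $H_{y,\beta}\circ g$ is a tying step if
\begin{multline}\label{tying}
\max_j\min_{x\in X}\bigl[(1-\beta)(g_j(x)-y_j)+\beta P(x)\bigr]\\
<\min_i\min_{x\in X}\bigl[\beta(g_i(x)-y_i)+(1-\beta)P(x)\bigr].
\end{multline}
\end{defn}

\begin{lem}\label{tie}
Assume \eqref{tying}. Let $\lambda\in\Delta$ have positive components, and let $\bar x$ minimize $\langle\lambda,H_{y,\beta}\circ g\rangle$ on $X$. Then $\bar x$ minimizes $\langle\lambda',g\rangle$ for some $\lambda'\in\Delta$ with positive components, and at least two indices attain the maximum in $P(\bar x)$.
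\end{lem}
\textit{Proof:} Consider on $X\times\Delta$ the function
\[
\mathcal L(x,\mu)=\langle\beta\lambda+(1-\beta)\mu,\ g(x)-y\rangle.
\]
It is convex in $x$ and affine in $\mu$, and $\bar x$ minimizes $\max_\mu\mathcal L(\cdot,\mu)$. By the minimax theorem there is a saddle point $(\bar x,\bar\mu)$. The first assertion holds with $\lambda'=\beta\lambda+(1-\beta)\bar\mu$.

The saddle value equals $\beta\langle\lambda,g(\bar x)-y\rangle+(1-\beta)P(\bar x)$, so it is at least the right side of \eqref{tying}. Suppose that only the index $j$ attains $P(\bar x)$. Then $\bar\mu=e_j$, and the saddle value equals $\min_x\mathcal L(x,e_j)$. As $\langle\lambda,g-y\rangle\le P$, this is at most the left side of \eqref{tying}, a contradiction.\hfill$\Box$

\medskip
Each tying step thus imposes an equation on the minimizers. These equations might be dependent. However, \eqref{tying} is a strict inequality, so we may perturb the reference points before counting dimensions.

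\begin{lem}\label{dimension}
Let $g$ be obtained from $f\in\C_m(X)$ by $r\ge0$ successive tying steps, and let $\kappa=\kappa(f)$.
\begin{enumerate}
\item[(i)] We have $r\le\kappa$.
\item[(ii)] If $r=\kappa$, then $g$ has an ideal solution.
\item[(iii)] If all the steps use the same $\beta\le1/2$, then $\Gamma_{\beta^\kappa}(f,x_0)\le2\,\Gamma_{1/2}(g,x_0)$ for every $x_0\in X$.
\end{enumerate}
\end{lem}
\textit{Proof:} (i) Suppose that $r>\kappa$. Write $g^0=f$ and $g^k=H_{y^k,\beta_k}\circ g^{k-1}$. Keep the $\beta_k$ fixed. At each step, both sides of \eqref{tying} depend continuously on $(y^1,\dots,y^r)$. Hence all $r$ steps are tying for every tuple in a nonempty open set $U\subset(\R^m)^r$.

Take a tuple in $U$ and a minimizer $\bar x$ of the sum of the components of the corresponding $g^r$. Apply Lemma \ref{tie} for $k=r,r-1,\dots,1$. It shows that $\bar x$ minimizes a positively weighted sum of the $f_i$, so that $f(\bar x)$ lies on the Pareto frontier. It also gives indices $i_k\ne j_k$ at which $g^{k-1}(\bar x)-y^k$ has equal components. Put $B_k=\beta_1\cdots\beta_{k-1}$. Since $g^{k-1}(\bar x)-B_kf(\bar x)$ is a multiple of $e$,
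\begin{equation}\label{equations}
y^k_{i_k}-y^k_{j_k}=B_k\bigl(f_{i_k}(\bar x)-f_{j_k}(\bar x)\bigr),\qquad k=1,\dots,r.
\end{equation}
Fix the pairs $(i_k,j_k)$. The vector of right sides lies in a fixed linear image of the frontier in $\R^r$. This image is Lebesgue null because $r>\kappa$. The vector of left sides is a surjective linear function of $(y^1,\dots,y^r)$. Hence the tuples giving these pairs form a null set. There are finitely many choices of pairs, so $U$ is null, which is impossible.

(ii) Suppose that $g$ has no ideal solution, and put $y_i=\min_Xg_i$. Then $\min_XP>0$. The left side of \eqref{tying} is at most $\beta\max_XP$, and the right side is at least $(1-\beta)\min_XP$. A small $\beta$ therefore gives one more tying step, contrary to (i).

(iii) If $r<\kappa$, then $\beta^\kappa\le\beta^r/2$ and the claim follows from \eqref{transfer}. If $r=\kappa$, let $x^*$ be an ideal solution for $g$ and put $u=g(x^*)-g(x_0)\le0$. Then
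\[
\Gamma_1(g,x_0)=-\min u\le-\min u-\max u\le2\,\Gamma_{1/2}(g,x_0),
\]
and \eqref{transfer} applies again.\hfill$\Box$

\medskip
It remains to find tying steps with $\beta$ close to $1/2$. From now on, given $0<\theta<1$, we put
\[
\alpha=1-\theta,\qquad\beta=\frac{\theta}{1+\theta}.
\]
For $g\in\C_m(X)$ define $T_g:\R^m\to\R^m$ by
\begin{equation}\label{operator}
(T_gy)_i=\min_{x\in X}\bigl[g_i(x)+\theta\max(g(x)-y)\bigr].
\end{equation}
We have $\|T_gy-T_gy'\|\le\theta\|y-y'\|$. So $T_g$ has a unique fixed point, and
\begin{equation}\label{residual}
\alpha\|y-y'\|\le\|T_gy-y\|+\|T_gy'-y'\|.
\end{equation}

\begin{lem}\label{dichotomy}
Let $\|T_gy-y\|\le\rho$ and $\gamma=\min_XP$.
\begin{enumerate}
\item[(i)] If $\gamma>\rho/\alpha$, then $(y,\beta)$ gives a tying step.
\item[(ii)] For every $x_0\in X$ we have $\Gamma_{1/2}(g,x_0)\le\Gamma_{1/(1+\theta)}(g,x_0)\le P(x_0)+\rho$.
\item[(iii)] If $\rho=0$ and $\gamma\le0$, then $H_{y,\beta}\circ g$ has an ideal solution.
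\end{enumerate}
\end{lem}
\textit{Proof:} For all $i$ and all $x\in X$ we have
\begin{equation}\label{basic}
g_i(x)-y_i+\theta P(x)\ge-\rho,
\end{equation}
and consequently
\begin{equation}\label{psi}
\psi_i(x):=\theta(g_i(x)-y_i)+P(x)\ge(1-\theta^2)P(x)-\theta\rho.
\end{equation}

(i) Multiply \eqref{tying} by $1+\theta$. Its left side becomes $\max(T_gy-y)\le\rho$. Its right side becomes $\min_i\min_X\psi_i\ge(1-\theta^2)\gamma-\theta\rho>\rho$.

(ii) The vector $u=g(x)-g(x_0)$ satisfies $u\ge g(x)-y-P(x_0)e$. By \eqref{basic}, $\min u+\theta\max u\ge-\rho-(1+\theta)P(x_0)$. Now divide by $1+\theta$.

(iii) By \eqref{basic}, $P\ge0$ on $X$. So there is $x_0$ with $P(x_0)=0$, and \eqref{basic} gives $g(x_0)=y$. By \eqref{psi}, $\psi_i\ge0=\psi_i(x_0)$ on $X$ for each $i$. The $i$th component of $H_{y,\beta}\circ g$ is $\beta y_i+\psi_i/(1+\theta)$, so $x_0$ is an ideal solution.\hfill$\Box$

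\begin{thm}\label{rule}
Let $0<\theta<1$ and $f\in\C_m(X)$. Put $f^0=f$. For $k=1,\dots,n$ let $y^k$ be the fixed point of $T_{f^{k-1}}$, and put $f^k=H_{y^k,\beta}\circ f^{k-1}$. Then $f^n$ has an ideal solution $x^*$, and
\[
x^*\in\G_M(f,X)\qquad\text{for }M=(1+1/\theta)^n-1.
\]
The vector $S_\theta(f)=f(x^*)$ does not depend on the choice of $x^*$. The map $S_\theta$ is Lipschitz, with a constant depending only on $n$ and $\theta$.
\end{thm}
\textit{Proof:} By Lemma \ref{dichotomy}, each step either is tying or produces a problem with an ideal solution. An ideal solution persists in all later steps. If all $n$ steps are tying, then $\kappa=n$ by Lemma \ref{dimension}(i), and part (ii) of that lemma applies. Hence $f^n$ always has an ideal solution $x^*$. By \eqref{transfer}, $\Gamma_{\beta^n}(f,x^*)=0$, which gives the stated bound.

Carry out the same construction for $\tilde f$, and put $\delta_k=\|f^k-\tilde f^k\|_X$. The operators $T_{f^{k-1}}$ and $T_{\tilde f^{k-1}}$ differ everywhere by at most $(1+\theta)\delta_{k-1}$. So \eqref{residual} and \eqref{bilip} give
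\[
(1-\beta)\|y^k-\tilde y^k\|\le\delta_{k-1}/\alpha,\qquad\delta_k\le(1+1/\alpha)\delta_{k-1}.
\]
Let $x^*$ and $\tilde x^*$ be any ideal solutions for $f^n$ and $\tilde f^n$, and put $d_k=\|f^k(x^*)-\tilde f^k(\tilde x^*)\|$. The components of $f^n(x^*)$ and $\tilde f^n(\tilde x^*)$ are minimum values, so $d_n\le\delta_n$. By the left inequality in \eqref{bilip},
\[
d_{k-1}\le\frac2\beta\bigl(d_k+(1-\beta)\|y^k-\tilde y^k\|\bigr)\le\frac2\beta\Bigl(d_k+\frac{\delta_{k-1}}\alpha\Bigr).
\]
Hence $d_0\le C(n,\theta)\delta_0$. This is the Lipschitz estimate, and the case $\tilde f=f$ shows that $S_\theta$ is well defined.\hfill$\Box$

\medskip
As $\theta\to1$ the bound tends to $2^n-1$. The next theorem shows that this value is optimal for $m\ge2^n$, and it answers \textbf{Q1} for all $m$ and $n$.

\begin{thm}\label{threshold}
Let $X\subset\R^n$ be a convex body, $m\ge2$ and $M>0$. The following are equivalent.
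\begin{enumerate}
\item[(a)] $M>\min\{m,2^n\}-1$.
\item[(b)] There is a Lipschitz $M$-rule on $\C_m(X)$.
\item[(c)] There is a continuous $M$-rule on $\C_m(X)$.
\end{enumerate}
\end{thm}
\textit{Proof:} Assume (a). If $M>2^n-1$, use Theorem \ref{rule} with $\theta$ close to $1$. If $M>m-1$, put $\eta=1-m/(M+1)\in(0,1)$ and consider the invertible linear map
\[
Wv=\eta v+(1-\eta)\frac{\langle e,v\rangle}{m}e.
\]
Then $Wf\in\C_m(X)$, and $S(f)=W^{-1}S_{1/2}(Wf)$ is Lipschitz in $f$. We have $S(f)=f(x^*)$ for a Pareto solution $x^*$ of $Wf$. For $u=f(x)-f(x^*)$ it follows that
\[
0\le\max(Wu)\le\max u-\frac{1-\eta}{m}\osc u=\max u-\frac{\osc u}{M+1}.
\]
Thus $x^*\in\G_M(f,X)$, and (b) holds. Clearly (b) implies (c). We now assume (c) and prove (a) in three steps.

\smallskip\noindent\emph{Step 1: reduction to linear problems.} After a translation and a dilation, $X$ contains $Q=[-1,1]^n$. To an $m\times n$ matrix $A$ associate
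\[
f_A(x)=Ax+(1+\|A\|)\operatorname{dist}(x,Q)\,e,
\]
where $\|A\|$ is the operator norm. The map $A\mapsto f_A$ is continuous. A point outside $Q$ is strictly dominated by a nearest point of $Q$, so $\G_M(f_A,X)\subset\G_M(A,Q)$. Put $p=\min\{m,2^n\}$. Repeating an objective does not change the proper solutions. We therefore obtain a continuous map $S$ on the $p\times n$ matrices such that $S(A)=Ax$ for some $x\in\G_M(A,Q)$.

\smallskip\noindent\emph{Step 2: successive splitting.} For a nonempty $J\subset\{1,\dots,p\}$ let $\pi(J)=|J|^{-1}\sum_{j\in J}e_j$. Start with $J_0=\{1,\dots,p\}$ and $A_0=0$. If $|J_{k-1}|\ge2$, split $J_{k-1}$ into sets $J^+$ and $J^-$ whose sizes differ by at most one, and put
\[
b^k=\pi(J^-)-\pi(J^+).
\]
Let $A_k$ be $A_{k-1}$ with its $k$th column replaced by $s_kb^k$, and let $J_k=J^{\sigma_k}$. The number $s_k>0$ and the sign $\sigma_k$ are chosen below. In either case,
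\begin{equation}\label{telescope}
\pi(J_{k-1})-\pi(J_k)\ \text{ is a positive multiple of }\ \sigma_kb^k.
\end{equation}
The vector $b^k$ is supported on $J_{k-1}$ and has sum zero, while the earlier vectors $b^l$ are constant on $J_{k-1}$. So these vectors are orthogonal, and the equation $A_kx=S(A_k)$ determines the first $k$ coordinates of $x$:
\begin{equation}\label{coordinates}
x_l=\frac{\langle S(A_k),b^l\rangle}{s_l\langle b^l,b^l\rangle},\qquad l\le k.
\end{equation}
We maintain the inequalities $\sigma_lx_l<1$ for $l\le k$. As $s_k\to0$ we have $S(A_k)\to S(A_{k-1})$. Hence a small $s_k$ preserves the inequalities for $l<k$. Having fixed $s_k$, we choose $\sigma_k$ so that $\sigma_kx_k\le0$. Since $p\le2^n$, the process ends after $r\le n$ steps with a singleton $J_r=\{i\}$.

\smallskip\noindent\emph{Step 3: a large trade-off.} Let $D$ be the diagonal matrix that multiplies the $i$th coordinate by $1+\eta$, where $\eta>0$. Write $S(DA_r)=DA_rx$ with $x\in\G_M(DA_r,Q)$. As $\eta\to0$, the vector $A_rx=D^{-1}S(DA_r)$ tends to $S(A_r)$. By \eqref{coordinates}, we may fix $\eta$ so small that $\sigma_lx_l<1$ for all $l\le r$.

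Summing \eqref{telescope}, we find $h\in\R^n$ with $\sigma_lh_l>0$ for $l\le r$, $h_l=0$ for $l>r$, and $A_rh=e/p-e_i$. The point $x+th$ belongs to $Q$ for small $t>0$. Moving to it improves objective $i$ by $t(1+\eta)(p-1)/p$ and worsens each other objective by $t/p$. Hence $M\ge(1+\eta)(p-1)>p-1$.\hfill$\Box$

\begin{remark}\rm
Each matrix used in Steps 2 and 3 has at most $n+1$ distinct rows. Minimizing the sum of the distinct objectives gives a solution with bound $n$, by \cite[Theorem 4.2]{KSDD}. The exponential threshold is therefore caused by the demand for continuity, and not by a lack of good solutions.
\end{remark}

\begin{remark}\rm
The rule can be steered towards any attainable vector $a=f(x_a)$. Choose $0<\beta_0<1$ and apply Theorem \ref{rule} to $g=H_{a,\beta_0}\circ f$. By \eqref{transfer}, the resulting point $x^*$ is proper for $f$ with bound $\beta_0^{-1}\beta^{-n}-1$. Since $\max(g(x_a)-g(x^*))\ge0$, it satisfies
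\[
\max(f(x^*)-a)\le\frac{\beta_0}{1-\beta_0}\max(a-f(x^*)).
\]
Neither estimate involves $m$.
\end{remark}

\section{Approximate $M$-Geoffrion solutions, algorithms, and lower bounds}
Lemma \ref{dichotomy} allows inexact fixed points, and Lemma \ref{dimension}(iii) provides a stopping criterion. Together they give our first answer to \textbf{Q2}. The algorithm does not need to know $\kappa$.

\begin{thm}\label{algorithm}
Let $f\in\C_m(X)$ satisfy $\|f(x)-f(x')\|\le1$ on $X$, and let $\delta,\varepsilon\in(0,1]$. A point of $\G_{M,\varepsilon}(f,X)$ with
\[
M=(1+\delta)2^{\kappa(f)}-1\le(1+\delta)2^n-1
\]
can be found by solving $O\bigl(mn^2\delta^{-1}\log\frac{2n}{\delta\varepsilon}\bigr)$ scalar convex problems on $X$, each to accuracy $\delta^2\varepsilon/(96n^2)$. Each scalar objective is a nonnegative combination of one $f_i$ and at most $n+1$ functions of the form $\max(f-z)$, $z\in\R^m$.
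\end{thm}
\textit{Proof:} Take $\theta=n/(n+\delta)$ and $\rho=\alpha\varepsilon/6$. Then $\alpha\ge\delta/(2n)$ and
\[
\beta^{-\kappa}=(2+\delta/n)^\kappa\le2^\kappa\exp(\delta/2)\le(1+\delta)2^\kappa.
\]
Start with $g=f$ and repeat the following round.
\begin{enumerate}
\item Find $y$ with $\|T_gy-y\|\le\rho$.
\item Find $x_0\in X$ with $P(x_0)\le\min_XP+\rho$.
\item If $P(x_0)\le2\rho/\alpha$, return $x_0$. Otherwise replace $g$ by $H_{y,\beta}\circ g$.
\end{enumerate}
If the algorithm does not stop, then $\min_XP>\rho/\alpha$, so the replacement is a tying step. By Lemma \ref{dimension}(i) there are at most $\kappa+1$ rounds. In the last one, Lemma \ref{dichotomy}(ii) gives $\Gamma_{1/2}(g,x_0)\le3\rho/\alpha=\varepsilon/2$. Lemma \ref{dimension}(iii) and \eqref{gap} now show that $x_0\in\G_{M,\varepsilon}(f,X)$.

To find $y$, iterate $T_g$ from $g(\hat x)$, where $\hat x\in X$ is arbitrary. By \eqref{bilip}, each $g_i$ varies by at most $1$ on $X$, so the initial residual is at most $2$. Compute the $m$ minima in \eqref{operator} with error at most $\tau=\alpha\rho/4\ge\delta^2\varepsilon/(96n^2)$. The successive residuals satisfy $\rho_{t+1}\le\theta\rho_t+2\tau$, whence $\rho_t\le2\theta^t+\rho/2$. So $\lceil\alpha^{-1}\log(4/\rho)\rceil$ iterations suffice, and the stated count follows.

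Finally, after $r$ replacements we have $g=\beta^rf+\Phi e$, where $\Phi$ is a nonnegative combination of $r$ functions $\max(f-z)$. This follows by induction from the identity $P=\Phi+\beta^r\max(f-\beta^{-r}y)$, which also gives the form of the scalar objectives.\hfill$\Box$

\medskip
If $X$ is a polytope and the $f_i$ are maxima of finitely many affine functions, all these scalar problems are linear programs.

We next measure the information needed, in the oracle model of Nemirovski and Yudin \cite{NY}. Let $\mathcal F_n$ be the class of convex problems on $X=[0,1]^n$ with any finite number of objectives, each $1$-Lipschitz on $X$ for the maximum norm. One \emph{evaluation} at $x\in X$ returns $f(x)$ and one subgradient of each $f_i$ at $x$. An algorithm must work for every choice of these subgradients, and only its evaluations are counted.

\begin{thm}\label{upper}
Fix $n$ and $M>2^n-1$. There is a deterministic algorithm which, for every $f\in\mathcal F_n$ and $0<\varepsilon\le1/2$, finds a point of $\G_{M,\varepsilon}(f,X)$ with at most $C(n,M)\log(1/\varepsilon)$ evaluations.
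\end{thm}
\textit{Proof:} Choose $\theta$ with $\beta^{-n}\le M+1$. If $g$ is obtained from $f$ by maps $H_{y,\beta}$, then $g\in\mathcal F_n$, and one evaluation of $f$ yields one of $g$. By Lemma \ref{dimension}, it is enough to find with $O(\log(1/\varepsilon))$ evaluations either a tying step $(y,\beta)$ for $g$, or a point $z$ with $\Gamma_{1/2}(g,z)\le\varepsilon/2$. This procedure is then used at most $n+1$ times.

Put $K=7/\alpha^2$ and $\eta=\alpha/(128K)$. We maintain a point $z\in X$ and a scale $t>0$. Writing $u(x)=g(x)-g(z)$, we require
\begin{equation}\label{invariant}
\min u(x)+\theta\max u(x)\ge-t\quad\text{on }R=\{x\in X:\max u(x)\le Kt\}.
\end{equation}
This holds initially with any $z$ and $t=2$. The set $R$ is compact and convex, and \eqref{invariant} gives $\|u(x)\|\le Kt$ on $R$.

\smallskip\noindent\emph{Step 1: stopping.} We claim that $\Gamma_{1/2}(g,z)\le t$. On $R$, \eqref{invariant} implies $\max u\ge-t$, and hence $\min u+\max u\ge-2t$. For $x\in X\setminus R$ choose $x'=z+\mu(x-z)$ with $0<\mu<1$ and $\max u(x')=Kt$. Convexity gives $u(x)\ge u(x')/\mu$. Since $\min u(x')\ge-Kt$, we obtain $\min u(x)+\max u(x)\ge0$. This proves the claim, so we stop as soon as $t\le\varepsilon/2$.

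\smallskip\noindent\emph{Step 2: one stage.} Suppose that $g$ has been evaluated on a finite set $Z\subset R$ such that
\begin{equation}\label{net}
\min_Z\varphi\le\min_R\varphi+\eta\bigl(\max_R\varphi-\min_R\varphi\bigr)
\end{equation}
for every convex $\varphi:\R^n\to\R$. Step 3 will provide $Z$. Let $T^R$ and $T^Z$ be the operator \eqref{operator} with the minimum taken over $R$ and over $Z$. The contraction $T^Z$ is known without further evaluations. Let $y$ be its fixed point, and let $z'$ minimize $P$ on $Z$.

The functions $P$ and $g_i+\theta P$ vary by at most $4Kt$ on $R$. With $\rho=4K\eta t=\alpha t/32$, \eqref{net} gives
\[
\|T^Ry-y\|\le\rho,\qquad P(z')\le\min_RP+\rho.
\]
By \eqref{invariant}, $\|T^Rg(z)-g(z)\|\le t$. Hence \eqref{residual} yields
\begin{equation}\label{near}
\|y-g(z)\|\le2t/\alpha.
\end{equation}

Suppose first that $P(z')\le t/8$. Then $\max(g(z')-g(z))\le3t/\alpha\le Kt/2$, so the region belonging to $(z',t/2)$ is contained in $R$. Moreover $(1+\theta)(P(z')+\rho)\le t/2$. Lemma \ref{dichotomy}(ii), applied on $R$, shows that $(z',t/2)$ satisfies \eqref{invariant}. We pass to the next stage with this pair.

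Suppose instead that $P(z')>t/8$. Then $\min_RP>\rho/\alpha$, so \eqref{tying} holds with $R$ in place of $X$. Enlarging $R$ to $X$ cannot increase its left side. To treat the right side, consider the convex functions $\psi_i$ in \eqref{psi}. If $x'\in X$ and $\max u(x')=Kt$, then \eqref{psi} on $R$ and \eqref{near} give
\[
\psi_i(x')\ge\alpha(Kt-2t/\alpha)-t\ge4t/\alpha\ge\psi_i(z).
\]
The segment from $z$ to any $x\in X\setminus R$ contains such a point $x'$, and convexity gives $\psi_i(x)\ge\psi_i(x')$. Thus $\min_X\psi_i=\min_R\psi_i$, and the right side of \eqref{tying} is unchanged. We have found a tying step on $X$.

\smallskip\noindent\emph{Step 3: the sample.} We maintain an ellipsoid $E\supset R$, starting with a ball around $X$. Use affine coordinates in which $E$ is the Euclidean unit ball, and test whether the $2n$ points $\pm e_j/(2n)$ lie in $R$. If one does not, a face of $X$ or a subgradient of a violated constraint separates it from $R$. We then shrink $E$ by Lemma \ref{shallow} and test again.

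If all the points lie in $R$, then $R$ contains a Euclidean ball of radius $r_n=1/(2n^{3/2})$ in these coordinates. Take a fixed finite $\eta r_n$-net of the unit ball, evaluate $g$ at its points in $X$, and let $Z$ consist of those in $R$. For each $x\in R$, the subset $(1-\eta)x+\eta R$ of $R$ contains a ball of radius $\eta r_n$ and so meets $Z$. Convexity now gives \eqref{net}. The size of the net depends only on $n$ and $\theta$.

There are $O(\log(1/\varepsilon))$ stages. The regions $R$ are nested, so $E$ can be kept from one stage to the next. While $t>\varepsilon/2$, the Lipschitz condition ensures that $R$ contains a cube of side $\varepsilon$ in the original coordinates. Hence $E$ is shrunk only $O(\log(1/\varepsilon))$ times altogether. This proves the bound.\hfill$\Box$

\medskip
The order $\log(1/\varepsilon)$ is optimal for deterministic algorithms, since identical objectives give scalar convex minimization \cite{NY}. We now turn to \textbf{Q3}. The construction again doubles the trade-off at successively finer scales. An algorithm can avoid a doubling only by finding a zero of a Brouwer function.

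\begin{thm}\label{lower}
Fix $n\ge3$ and $1\le M<2^{\lceil n/2\rceil}-1$. Put
\[
L=\lfloor\log_2(M+1)\rfloor,\qquad d=\lfloor(n-1)/L\rfloor\ge2.
\]
There is $c>0$ such that the following holds for all small $\varepsilon>0$. Any deterministic or randomized algorithm that returns a point of $\G_{M,\varepsilon}(f,X)$ for every $f\in\mathcal F_n$ with $\G_1(f,X)\ne\emptyset$ needs at least
\[
c\,\varepsilon^{-(d-1)/L}
\]
expected evaluations in the worst case. This is true already for problems with $O(\varepsilon^{-d})$ piecewise affine objectives.
\end{thm}
\textit{Proof:} As $M<2^{L+1}-1$, we can fix $\eta\in(0,1)$, with $1/\eta$ an integer, such that
\[
c_0:=2^{L+1}-1-M(1+2^L\eta)>0.
\]
Let $N\ge2$ and let $\xi$ be a Brouwer function on $\Lambda=\{1,\dots,N\}^d$. We work on $Y=[1,N]^n$ and rescale at the end. Write $x=(x^1,\dots,x^L,w)$, where $x^k\in[1,N]^d$ and $w\in[1,N]$. Any remaining variables are unused.

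\smallskip\noindent\emph{Step 1: the objectives.} Put $h=\eta/64$, $s=\eta/(32N)$ and $\mathcal A=(h\mathbb Z)^d\cap[0,N+1]^d$. For $a\in\mathcal A$ let $p(a)$ be a coordinatewise nearest point of $\Lambda$. There is one objective $F^1$ for each choice of $a^1,\dots,a^L\in\mathcal A$ and $\sigma=\pm1$. It is defined by $F^{L+1}(x)=\sigma w$ and, for $k=L,\dots,1$,
\begin{equation}\label{objectives}
F^k(x)=\max\Bigl\{(1+\eta)\|x^k-a^k\|-\frac\eta8,\ \ -\langle\xi(p(a^k)),x^k-a^k\rangle+sF^{k+1}(x)\Bigr\}.
\end{equation}
Let $F$ be the vector of all these objectives. By downward induction, each $F^k$ is convex, piecewise affine and $2$-Lipschitz, and $|F^k|\le2N$ on $Y$. In particular $|sF^{k+1}|\le\eta/16$ on $Y$. So the first term in \eqref{objectives} minus the second lies between
\[
\eta\|x^k-a^k\|-\frac{3\eta}{16}\qquad\text{and}\qquad3\|x^k-a^k\|-\frac\eta{16}.
\]
This gives two facts on $Y$.
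\begin{enumerate}
\item[(A)] If $\|x^k-a^k\|\ge1/4$, the first term is strictly larger.
\item[(B)] If $\|x^k-a^k\|\le h$, the second term is strictly larger.
\end{enumerate}
Let $C_k(x)=\{p\in\Lambda:\|p-x^k\|\le7/8\}$. This set is nonempty and has at most $2^d$ points, at mutual distances at most $1$. It contains $p(a)$ whenever $\|a-x^k\|\le3/8$.

We choose subgradients recursively from an active term in \eqref{objectives}, with a fixed rule for ties and a vector $\pm e_j$ for the norm. By (A), an evaluation of $F$ at $x$ then needs the values of $\xi$ only on $C_1(x)\cup\dots\cup C_L(x)$. It costs at most $L2^d$ queries to $\xi$.

\smallskip\noindent\emph{Step 2: a solution with bound $1$ exists.} Let $z$ be a zero of $\xi$, and let $x^*=(z,\dots,z,1)$. If $\|a-z\|<1/4$, then $\xi(p(a))=0$. By (A), the chosen subgradient of each objective at $x^*$ lies in
\[
V=\{\pm(1+\eta)s^{k-1}e_{k,j}:\ k\le L,\ j\le d\}\cup\{\pm s^Le_w\},
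\]
where $e_{k,j}$ and $e_w$ are the unit vectors of the coordinates $x^k_j$ and $w$. Every element of $V$ occurs. Indeed, by (A) and (B), the first kind arises from $a^1=\dots=a^{k-1}=z$ and $a^k=z\mp e_j$, and the second from $a^1=\dots=a^L=z$. Since $V=-V$, the vector $u=F(x)-F(x^*)$ satisfies
\[
\min u\ge\min_{v\in V}\langle v,x-x^*\rangle=-\max_{v\in V}\langle v,x-x^*\rangle\ge-\max u.
\]
Thus $x^*\in\G_1(F,Y)$.

\smallskip\noindent\emph{Step 3: every approximate solution reveals a zero.} Let $x\in Y$, and suppose that no $C_k(x)$ contains a zero of $\xi$. Let $b^k$ be the sum of the distinct vectors in $\xi(C_k(x))$. No two of them are opposite, so
\[
\|b^k\|=1,\qquad\langle\xi(p),b^k\rangle=1\quad\text{for all }p\in C_k(x).
\]
Put $t=(N/4)(s/2)^L$ and define $\hat x$ by
\[
\hat x^k=x^k+t(2/s)^{k-1}b^k,\qquad\hat w=w\pm t(2/s)^L=w\pm N/4,
\]
with the sign chosen so that $\hat w\in[1,N]$. We have $\|\hat x^k-x^k\|\le Ns/8\le h/2$. If $b^k_j=1$, then $\xi(p)=e_j$ for some $p\in C_k(x)$, so $p_j\le N-1$ and $x^k_j\le N-1/8$. The case $b^k_j=-1$ is symmetric. Hence $\hat x\in Y$.

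For a given objective put $D_k=s^{k-1}(F^k(\hat x)-F^k(x))/t$. We claim that
\begin{equation}\label{loss}
D_k\le2^{k-1}+2^L\eta,\qquad k=L+1,\dots,1.
\end{equation}
For $k=L+1$ we have $D_k=\pm2^L$. Let $k\le L$. If the first term in \eqref{objectives} is active at $\hat x$, then $D_k\le(1+\eta)2^{k-1}$. Otherwise (A) gives $\|\hat x^k-a^k\|<1/4$. Then $p(a^k)\in C_k(x)$, and so $D_k\le-2^{k-1}+D_{k+1}$. This proves \eqref{loss} by downward induction. In particular, no objective increases by more than $t(1+2^L\eta)$.

Now choose each $a^k$ within $h/2$ of $x^k$, and choose $\sigma$ so that $D_{L+1}=-2^L$. By (B), all the second terms are active at both $x$ and $\hat x$. For this objective,
\[
D_1=-(1+2+\dots+2^L)=-(2^{L+1}-1).
\]
Therefore $u=F(\hat x)-F(x)$ satisfies $\min u+M\max u\le-c_0t$, and
\begin{equation}\label{largegap}
\Gamma_{1/(M+1)}(F,x)\ge\frac{c_0t}{M+1}.
\end{equation}

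\smallskip\noindent\emph{Step 4: the reduction.} Define $f(\zeta)=F(e+(N-1)\zeta)/(2N)$. Then $f\in\mathcal F_n$ and $\G_1(f,X)\ne\emptyset$. After this rescaling, the right side of \eqref{largegap} is $c_1N^{-L}$, where $c_1>0$ depends only on $M$. Let $N$ be the largest integer with $c_1N^{-L}>\varepsilon$. Then $N$ has order $\varepsilon^{-1/L}$, and the number of objectives is $2|\mathcal A|^L=O(\varepsilon^{-d})$.

Suppose that an algorithm finds a point of $\G_{M,\varepsilon}(f,X)$ with at most $q$ expected evaluations. By Step 3, the corresponding point $x\in Y$ has a zero of $\xi$ in some $C_k(x)$. By Step 1, we can thus find a zero of any Brouwer function with at most $L2^d(q+1)$ expected queries. Theorem \ref{brouwer} gives $L2^d(q+1)\ge c_dN^{d-1}$, and the result follows.\hfill$\Box$

\begin{remark}\rm
If $M\ge1$ is bounded by a fixed power of $n$, then for large $n$ the exponent $(d-1)/L$ is at least a constant multiple of $n/(\log n)^2$. For comparison, evaluating $f$ on a grid of mesh proportional to $\varepsilon$ solves the same task with $O(\varepsilon^{-n})$ evaluations, without any use of convexity.
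\end{remark}

\section{Concluding remarks}
For convex problems on a convex body, $\min\{m,2^n\}-1$ is the exact threshold for selecting proper objective vectors continuously. Above $2^n-1$, the same construction finds approximate solutions efficiently, and it stops by a test on a single Chebyshev value. Theorems \ref{upper} and \ref{lower} show that a logarithmic number of evaluations, uniformly in $m$, requires and permits a trade-off bound of size $2^{\Theta(n)}$.

Two problems remain open. The first is the exact threshold for evaluations, which for $n\ge3$ we have only placed between $2^{\lceil n/2\rceil}-1$ and $2^n-1$. The second concerns explicitly given data. The number of objectives in Theorem \ref{lower} grows with $1/\varepsilon$, so that theorem does not exclude an algorithm which reaches a smaller bound in time polynomial in $m$, $n$ and $\log(1/\varepsilon)$.

\end{document}
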